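# How are linear representations lost and relearned? Abstraction dynamics in nonlinear networks with many concepts

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept is represented linearly, or abstractly, when changing it moves the representation in the same direction in every context. Yang, Saxe and Latham solved the dynamics of abstraction for linear networks with two concepts, and treated nonlinear networks by assuming that preactivations stay Gaussian. We analyze infinitely wide tanh and erf networks without that assumption, for any number $k$ of binary concepts and noiseless targets. We prove three laws. (i) For every symmetric input geometry, abstraction becomes perfect when $k=2$ and never does when $k\ge3$, although the optimum of the loss is perfectly abstract. (ii) With many concepts and small initialization, abstraction rises to $1-o(1)$ and then collapses to $o(1)$. (iii) For linear and for orthogonal inputs, it later returns permanently to $1-o(1)$, in a sharp transition at which almost every neuron specializes to one concept. With linear inputs, abstraction decays as $t^{-1/4}$ until an explicit multiple of $(k/\log k)^2$. With orthogonal inputs, it rests at $1/\sqrt k$ until time $\exp((3/4+o(1))k/\log k)$.

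## 1 Introduction

Linear probes and steering vectors rely on a concept having one direction across contexts. This property is called linearity in deep learning [2] and abstraction in neuroscience [3]. It is measured by the cosine $\alpha$ between a concept's difference vectors in different contexts.

Yang, Saxe and Latham [1] asked how $\alpha$ evolves during training. In their linear model with noiseless targets, it is nondecreasing and tends to $1$. Two steps connect that model to realistic networks. The first is a Gaussian ansatz for the preactivations, under which erf networks approximately follow the linear theory. The second is the restriction to two concepts, motivated by the fact that abstraction at a global optimum does not depend on their number [5].

This leaves the main question open. *Does gradient flow in a nonlinear network learn linear representations of many concepts? If so, by what mechanism, and how long does it take?* We answer these questions for saturating nonlinearities in the training model of [1].

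**Key contributions.** Section 3 reduces the infinite-width dynamics exactly to an equation for one neuron, and shows that perfect terminal abstraction is special to two concepts (Theorem 1). Section 4 shows that the abstraction acquired in the linear regime is lost (Theorem 2). It then gives the subsequent trajectory and recovery time, with sharp constants, for two input geometries (Theorem 3). All proofs are in the appendix.

**Related work.**

*Abstract representations.* Jiang et al. [4] prove asymptotic linearity in a latent concept model with freely trained embeddings. Wang, Johnston and Fusi [5] characterize global minimizers of nonlinear networks. Alleman, Lindsey and Fusi [6] observe that tanh representations follow the geometry of the targets. Our results concern the training trajectory of a nonlinear hidden layer.

*Attractors and specialization.* Our neuron equation is related to the graded Hopfield model [7], and the majority states in Theorem 1 are its classical mixture states [8, 9]. Cubic amplification of the largest coordinate is the mechanism of kurtosis-based independent component analysis [10]. Related higher-order effects drive receptive field localization [11, 12]. Neuron specialization in ReLU networks on clustered data is studied in [13]. Closest to Theorem 3, Kögler et al. [14] observe numerically that sign autoencoders on Rademacher data pause at the Gaussian performance level before specializing. They leave the escape time open. Theorem 3(a) determines it for a wide, smooth counterpart of their model.

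*Techniques.* We borrow symmetry reduction at infinite width [15], influences of Boolean functions [16], arithmetic conditions for weighted Rademacher sums [17], and a change of variables familiar from diagonal networks [18].

## 2 Problem setting

There are $k\ge2$ concepts and $N=2^k$ classes $s\in\{\pm1\}^k$. Write $\langle f\rangle=N^{-1}\sum_sf(s)$ and $\|f\|^2=\langle f^2\rangle$. Let $P_d$ be the projector onto Walsh polynomials of degree exactly $d$.

Class $s$ has input $x(s)$ and target $y(s)=Os$, where $O$ has orthonormal columns. A network of width $D$ has loss
$$
\mathcal L=\tfrac12\big\langle|D^{-1/2}W_r\,\phi(Wx(s))-y(s)|^2\big\rangle+\tfrac1{2\gamma}\|W_r\|_F^2 .
$$
Here $\phi(z)=\tanh(\beta z)$ or $\operatorname{erf}(\beta z)$, with $\beta,\gamma>0$. The entries of $W$ start as independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$. We view a neuron's preactivation $z$ and feature $h=\phi(z)$ as functions of $s$. The feature kernel is $K=(ND)^{-1}\sum_jh_jh_j^\top$.

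### 2.1 Abstraction score

Flipping concept $i$ gives one feature difference vector for each of the $N/2$ settings of the other concepts. The score $\alpha$ is the mean cosine between distinct such vectors. For $k=2$ this is the score of [1], and for larger $k$ it is the pairwise average used in their language experiments. Under our assumptions its infinite-width limit does not depend on $i$.

Let $D_ih=(h|_{s_i=1}-h|_{s_i=-1})/2$. Define a neuron's *overlap vector* and *total influence* by
$$
m=\langle s\,h\rangle\in\mathbb R^k,\qquad I=\sum_i\|D_ih\|^2=\sum_d d\,\|P_dh\|^2 .
$$
Then $P_1h=m\cdot s$, $|m|\le1$, and $|m|^2\le I\le k$.

### 2.2 Assumptions

**Assumption 1 (Variable-projected readout).** As in [1], $W_r$ is optimal at every time. The matrix $W$ follows gradient flow with learning rate $ND$.

**Assumption 2 ($k$-factor symmetry).** The input kernel $\Sigma_x(s,s')=x(s)\cdot x(s')$ depends only on Hamming distance. Thus $\Sigma_x=\sum_d\mu_dP_d$ with $\mu_d\ge0$. We assume $\mu_1>0$ and normalize $\mu_1=1$.

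Two examples are *linear inputs*, $\Sigma_x=P_1$, and *orthogonal inputs*, $\Sigma_x=\mathrm{Id}$. The former are already perfectly abstract. The latter, such as one-hot codes, say nothing about which classes share a concept.

## 3 Exact reduction of the nonlinear model

**Proposition 1 (Neuron dynamics).** As $D\to\infty$, the kernel $K(t)$ converges in probability, at each $t$, to $N^{-1}\mathbb E[hh^\top]$, where
$$
\frac{dz}{d\tau}=\Sigma_x\big[\phi'(z)\,(m\cdot s)\big],\quad z(0)\sim\mathcal N(0,\sigma^2\Sigma_x),\qquad
\frac{d\tau}{dt}=\frac{\gamma}{(1+\gamma\,\mathbb E|m|^2/k)^2}. \tag{1}
$$
In this limit,
$$
\alpha=\frac{N\bar\alpha-2}{N-2},\qquad \bar\alpha=\frac{\mathbb E|m|^2}{\mathbb EI},\qquad
\mathcal L=\frac{k}{2(1+\gamma\,\mathbb E|m|^2/k)}. \tag{2}
$$

From now on we work at infinite width, and dots denote derivatives in $\tau$. For fixed $\gamma$ we have $\tau=(1+O(1/k))\gamma t$, uniformly in $t$.

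### 3.1 Does the number of concepts matter?

**Theorem 1 (Terminal abstraction law).** Under Assumptions 1 and 2, for every $\sigma>0$:

1. For every $k$, any sequence of networks whose loss tends to the infimum over all widths has $\alpha\to1$.
2. For $k=2$, almost every neuron converges to $\pm s_1$ or $\pm s_2$, and $\alpha(\tau)\to1$.
3. For $k\ge3$, we have $\sup_{\tau\ge0}\alpha(\tau)<1$.

With three or more concepts, a positive fraction of neurons stays near the majority vote of three of them. This happens even when inputs and targets are both perfectly linear.

## 4 Dynamics with many concepts

**Setting 1 (Many concepts, small initialization).** Let $k\to\infty$ with $\beta$ and $\gamma$ fixed, $\max_d\mu_d$ bounded, and $\sigma=N^{-\vartheta}$ for a fixed $\vartheta\ge1/2$.

For one-hot inputs, $\vartheta=1/2$ is the usual fan-in initialization.

### 4.1 Does early abstraction survive?

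**Theorem 2 (Collapse law).** In Setting 1, for every input geometry, there are times $\tau_1<\tau_3=O(k)$ with
$$
\alpha(\tau_1)=1-e^{-\Omega(k)},\qquad \alpha(\tau_3)=o(1).
$$

At $\tau_1$, each neuron is a small random linear combination of all the concepts. By $\tau_3$ it has saturated while still depending on many concepts. Its response to one concept then depends strongly on the others. The loss decreases throughout.

### 4.2 When does abstraction return?

Set $v=\frac12\int u^2\phi'(u)\,du$ and $A=\int\phi'(u)^2du$.

**Theorem 3 (Recovery law).** Assume Setting 1 and fix $\varepsilon\in(0,1)$. The following estimates are uniform over the stated times.

**(a) Linear inputs.** With $\tau_c=\frac{9\pi v}{32}(k/\log k)^2$,
$$
\alpha(\tau)=\begin{cases}
\dfrac{1+o(1)}{A}\Big(\dfrac{8}{\pi v\tau}\Big)^{1/4},&k^{3/2}\le\tau\le(1-\varepsilon)\tau_c,\\[2mm]
1-O(k^{-1/6}),&\tau\ge(1+\varepsilon)\tau_c.
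\end{cases}
$$

**(b) Orthogonal inputs.** With $\tau_c=\exp\big(3k/(4\log k)\big)$,
$$
\alpha(\tau)=\begin{cases}
(1+o(1))/\sqrt k,&k^2\le\tau\le\tau_c^{1-\varepsilon},\\[1mm]
1-O(k^{-1/6}),&\tau\ge\tau_c^{1+\varepsilon}.
\end{cases}
$$

In both cases, $\mathbb E|m|^2=2/\pi+o(1)$ in the first range. Throughout the second range, all but a fraction $O(k^{-2/3})$ of neurons are within squared distance $O(k^{-3/4})$ of a single signed concept $\pm s_i$.

The loss does not depend on $O$, so the target coordinates need not reveal the concept axes. The network finds them from the fourth cumulant of the labels.

Informally, a neuron that depends on $a\cdot s$, with $|a|=1$, evolves by $da_i/d\lambda\approx a_i^3$ in a slow clock $\lambda$. Its largest coordinate starts near $\sqrt{2\log k/k}$ and takes over at $\lambda\approx k/(4\log k)$. The input geometry sets the clock: $\lambda$ grows as $\sqrt\tau$ for linear inputs and as $\log\tau$ for orthogonal inputs.

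The difficulty is that this drift is much smaller than the Berry–Esseen error, and it must be followed for up to $e^{\Theta(k/\log k)}$ units of time. Appendix C controls it by showing that trajectories avoid arithmetically structured weight vectors.

## 5 Discussion

In these networks, linear representations arise twice. They first appear because small neurons behave linearly, and saturation destroys them. They reappear when neurons specialize. Thus noiseless targets and a perfectly abstract optimum are compatible with very low abstraction for a superpolynomial time. For the two geometries of Theorem 3, the terminal deficit $1-\alpha$ is zero at $k=2$, positive for every $k\ge3$, and vanishes as $k\to\infty$.

**Limitations.** We treat one hidden layer, a fast readout, equally weighted concepts and the full set of classes. Width tends to infinity first. The errors in Theorem 3 decay slowly, so its constants may be inaccurate at small $k$. Recovery is proved only for the two stated geometries.

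**Future work.** It remains open how the recovery time depends on a general spectrum $(\mu_d)$, and how depth or weight decay changes it.

## References

[1] W. W. Yang, A. M. Saxe, P. E. Latham. How are linear representations learned? Exact solutions to the dynamics of abstraction. arXiv:2607.08843, 2026.

[2] K. Park, Y. J. Choe, V. Veitch. The linear representation hypothesis and the geometry of large language models. ICML, 2024.

[3] S. Bernardi et al. The geometry of abstraction in the hippocampus and prefrontal cortex. *Cell*, 2020.

[4] Y. Jiang, G. Rajendran, P. Ravikumar, B. Aragam, V. Veitch. On the origins of linear representations in large language models. ICML, 2024.

[5] B. Wang, W. J. Johnston, S. Fusi. A mathematical theory for understanding when abstract representations emerge in neural networks. arXiv:2510.09816.

[6] M. Alleman, J. Lindsey, S. Fusi. Task structure and nonlinearity jointly determine learned representational geometry. ICLR, 2024.

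[7] J. J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. *PNAS*, 1984.

[8] D. J. Amit, H. Gutfreund, H. Sompolinsky. Spin-glass models of neural networks. *Physical Review A*, 1985.

[9] V. Gayrard. Mixed memories in Hopfield networks. arXiv:2504.04879, 2025.

[10] A. Hyvärinen, E. Oja. A fast fixed-point algorithm for independent component analysis. *Neural Computation*, 1997.

[11] A. Ingrosso, S. Goldt. Data-driven emergence of convolutional structure in neural networks. *PNAS*, 2022.

[12] L. Lufkin, A. Saxe, E. Grant. Nonlinear dynamics of localization in neural receptive fields. NeurIPS, 2024.

[13] A. Abedsoltan, E. Boix-Adsera, F. Kalogiannis, M. Belkin. Revenge of monosemanticity: Neuron specialization as a new form of feature learning in MLPs. arXiv:2608.24007, 2026.

[14] K. Kögler, A. Shevchenko, H. Hassani, M. Mondelli. Compression of structured data with autoencoders: Provable benefit of nonlinearities and depth. ICML, 2024.

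[15] K. Hajjar, L. Chizat. On the symmetries in the dynamics of wide two-layer neural networks. *Electronic Research Archive*, 2023.

[16] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[17] B. Klartag, S. Sodin. Variations on the Berry–Esseen theorem. *Theory of Probability and its Applications*, 2012.

[18] B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT, 2020.

# Appendix

Constants $c,C>0$ do not depend on $k$. We write $f\sim g$ for $f=(1+o(1))g$ uniformly as $k\to\infty$, and $f\asymp g$ for equality up to constant factors. Put $p=\phi'(0)$, and let $\Phi$ be the normal distribution function. For a unit vector $a$ we use three standard bounds:

- Berry–Esseen: $\sup_y|\mathbb P(a\cdot s\le y)-\Phi(y)|\le|a|_\infty$.
- Hoeffding: $\mathbb P(a\cdot s\ge y)\le e^{-y^2/2}$ for $y\ge0$.
- Khintchine: $\|a\cdot s\|_q\le C_q$ for $q<\infty$.

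## A Proofs for Section 3

### A.1 Proof of Proposition 1

Optimizing the readout gives $\mathcal L=\frac12\operatorname{Tr}[P_1(\mathrm{Id}+\gamma K)^{-1}]$. As in [1], differentiation gives
$$
\frac{dz_j}{dt}=\Sigma_x[\phi'(z_j)\,M(K)h_j],\qquad M(K)=\gamma(\mathrm{Id}+\gamma K)^{-1}P_1(\mathrm{Id}+\gamma K)^{-1}.
$$
The law of the solution of (1) is invariant under flipping and permuting concepts. Its kernel is therefore a combination of the $P_d$, with eigenvalue $\mathbb E|m|^2/k$ on $P_1$. For this kernel $M=(d\tau/dt)P_1$, so (1) solves the displayed equation with the expected kernel in place of the empirical one.

The drift is bounded and Lipschitz in $(z,K)$, and $hh^\top$ is bounded and Lipschitz in $z$. Couple the network to $D$ independent copies of (1) with the same initial values. Gronwall's inequality gives an expected kernel error $O(D^{-1/2})$ at fixed $k$ and $t$.

The normalized inner product of two concept vectors is $\mathbb E[D_ih(s)D_ih(s')]$. By symmetry every diagonal value is $\mathbb EI/k$, and the mean over all pairs is $\mathbb E|m|^2/k$. Removing the diagonal pairs gives (2). ∎

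With $G=\phi'(z)(m\cdot s)$, equation (1) also gives, for every neuron,
$$
\tfrac12\tfrac{d}{d\tau}|m|^2=\langle G\,\Sigma_xG\rangle\ge\|P_1G\|^2. \tag{3}
$$

### A.2 Proof of Theorem 1

**Part 1.** Since $\operatorname{Tr}K\le1$, two applications of Jensen's inequality give
$$
\mathcal L\ge\frac12\sum_i\frac1{1+\gamma\langle s_i\,Ks_i\rangle}\ge\frac{k}{2(1+\gamma/k)}.
$$
Equality holds only at $K=P_1/k$. This kernel is approached by using the neurons $\phi(Ls_i)$ in equal numbers, with $L\to\infty$. By compactness, every minimizing sequence has $K\to P_1/k$, where $\alpha=1$.

**Part 2.** Write $z=e+o$ for the even and odd parts under $s\mapsto-s$. For $k=2$, $P_1$ is the projector onto odd functions. So $P_1h=j:=\frac12[\phi(e+o)-\phi(e-o)]$, which has the sign of $o$. The odd and even parts of $G$ are
$$
G^o=\tfrac j2[\phi'(e+o)+\phi'(e-o)],\qquad G^e=\tfrac j2[\phi'(e+o)-\phi'(e-o)].
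$$
Since $\phi'(u)$ decreases in $|u|$, we have $eG^e\le0$ pointwise. The function $e$ lies in the range of $\Sigma_x$, and $\frac d{d\tau}\langle e\,\Sigma_x^+e\rangle=2\langle eG^e\rangle\le0$. Hence $e$ stays bounded.

Almost surely $o(s)\ne0$ initially for all $s$. Then $\dot o=G^o$ forces $|o(s)|\uparrow\infty$. So $h$ tends to an odd Boolean function, which must be $\pm s_1$ or $\pm s_2$. Dominated convergence in (2) gives $\alpha\to1$.

**Part 3.** Let $h^*=\operatorname{sign}(s_1+s_2+s_3)=\frac12(s_1+s_2+s_3-s_1s_2s_3)$ and $d=\|h-h^*\|_1$. The function $P_1h^*$ has the sign of $h^*$ and modulus $1/2$ or $3/2$, while $h-h^*$ has the opposite sign. Expanding $\|P_1h\|^2$ gives
$$
\tfrac34-3d\le|m|^2\le\tfrac34-d+kd^2 .
$$
The support of $z(0)$ contains every multiple of $s_1+s_2+s_3$. So with some probability $\pi_0>0$ we have $d(0)<1/(12k)$, and hence $|m|^2>3/4-1/(4k)$. By (3), such a neuron never reaches $d=1/(2k)$.

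Its coefficient on $s_1s_2s_3$ therefore always has modulus at least $1/3$, which gives $I-|m|^2\ge1/3$. Thus $\alpha\le\bar\alpha\le(1+\pi_0/3)^{-1}$. ∎

## B Proof of Theorem 2

Write $z_0=z(0)$ and $P_1z_0=\sigma N^{-1/2}\xi\cdot s$, where $\xi$ is a standard Gaussian vector. Let $V(z)$ be the vector field in (1), and put $n(\tau)=e^{p^2\tau}\|P_1z_0\|$. Set $\sigma_1=N^{-1/8}$, and define $\tau_1=O(k)$ by $\sigma N^{-1/2}e^{p^2\tau_1}=\sigma_1$.

**Step 1: the first peak.** Outside an event of probability $N^{-\omega(1)}$, we have $\|z_0\|_\infty\le k\sigma$ and $1\le|\xi|\le k$. From $\|P_1f\|_\infty\le k\|f\|_1$ we obtain
$$
\|V(z_0)-p^2P_1z_0\|\le Ck^4\sigma^3,\qquad \|V'(z)-p^2P_1\|_{\rm op}\le Ck\|z\|.
$$
For $\tau\le\tau_1$, as long as $\|z-z_0\|\le2n$, variation of constants gives
$$
\|z-z_0-(e^{p^2\tau}-1)P_1z_0\|\le Cn\,(k^4\sigma^2N^{1/2}+k^2\sigma\tau+kn)\le Ck^2\sigma_1n.
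$$
So the condition persists, and
$$
\sup_{\tau\le\tau_1}\|z\|\le Ck\sigma_1,\qquad \|z(\tau_1)-\sigma_1\xi\cdot s\|\le Ck^3\sigma_1^2. \tag{4}
$$
Hence $\mathbb E(I-|m|^2)\le Ck^7\sigma_1^4$ and $\mathbb E|m|^2\ge c\sigma_1^2$ at time $\tau_1$. This proves the first claim.

**Step 2: growth to constant size.** Restrict further to $k/2\le|\xi|^2\le2k$ and $|\xi|_\infty\le\log k$, an event of probability $1-o(1)$. Khintchine's inequality and duality bound $P_1:L^{4/3}\to L^2$ and $P_1:L^2\to L^4$ independently of $k$. Since $|\phi(u)-pu|\le C|u|^{3/2}$ and $|\phi'(u)-p|\le C|u|^{1/2}$, it follows that
$$
\|V(z)-p^2P_1z\|+\|P_1(h-pz)\|\le C\|z\|^{3/2}.
$$
Define $\tau_2=O(k)$ by $\sigma_1e^{p^2(\tau_2-\tau_1)}=c_0/\sqrt k$, for a small constant $c_0$. On $[\tau_1,\tau_2]$, the argument of Step 1 gives
$$
\|z-e^{p^2\tau}P_1z_0\|\le Cn(k^3\sigma_1+n^{1/2})\le n/2.
$$
So $|m(\tau_2)|\ge c$, and by (3) this bound persists.

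**Step 3: no single concept dominates.** Let $y_i=\|D_iz\|$ and $\bar z=\min(1,\|z\|)$. Then $|m_i|\le py_i$ and $|m|\le C\bar z$. The projector $s_iD_i$ commutes with $\Sigma_x$, and the discrete product rule gives
$$
\dot y_i\le p^2y_i+C|m_i|\,\|\phi'(z)-p\|+C\|(m\cdot s-m_is_i)D_i\phi'(z)\|.
$$
Truncate the linear factor at $C|m|\sqrt{\log k}$ and apply Hoeffding's inequality. This yields
$$
\dot y_i\le\big(p^2+C\bar z\sqrt{\log k}\big)y_i+C\bar zk^{-2}.
$$
At $\tau_1$ we have $y_i/n\le Ck^{-1/2}\log k$. On $[\tau_1,\tau_2]$ we have $\bar z\le2n$ and $\int n\,d\tau\le C$. With $L=(\log k)^{1/3}$, Gronwall's inequality gives $|m|_\infty\le k^{-1/2+o(1)}$ on $[\tau_2,\tau_2+L]$.

**Step 4: saturation.** Put $X=m\cdot s/|m|$. By (3), $\frac d{d\tau}\log|m|\ge\langle X^2\phi'(z)\rangle^2$. The right side therefore has integral at most $C$ over $[\tau_2,\infty)$.

Averaging over neurons and times gives a deterministic $\tau_3\in[\tau_2,\tau_2+L]$ at which $\langle X^2\phi'(z)\rangle\to0$ in probability. By Step 3 and Berry–Esseen, $X$ is asymptotically standard normal. Hence $\langle\phi'(z)\rangle\to0$, and $e_*:=\|1-h^2\|\to0$ in probability.

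**Step 5: saturation forces large influence.** Let $F(h)=(3h-h^3)/2$. Then $\|h-F(h)\|\le e_*/2$, and Taylor's theorem gives $|D_iF(h)-F'(h)D_ih|\le3(D_ih)^2$. Consequently
$$
c\le|m|^2=\langle(m\cdot s)(h-F(h))\rangle+\sum_im_i\langle D_iF(h)\rangle\le\tfrac12e_*+\tfrac32e_*\sqrt I+3|m|_\infty I.
$$
So $I(\tau_3)\to\infty$ in probability, and (2) gives $\alpha(\tau_3)\to0$. ∎

## C Proof of Theorem 3

### C.1 Reduced flows

**Linear inputs.** Here $z=b\cdot s$ with $b(0)=\sigma N^{-1/2}\xi$. Put $g=\phi$ and $m(b)=\langle s\,g(b\cdot s)\rangle$. The Jacobian of $m$ is $H=\langle ss^\top g'(b\cdot s)\rangle$, and (1) becomes
$$
\dot b=Hm=(m\cdot\nabla)m. \tag{L}
$$

**Orthogonal inputs.** Let $\Gamma(z)=\int_0^zdy/\phi'(y)$, $u=\Gamma(z)$ and $g=\phi\circ\Gamma^{-1}$. Then $\dot u=m\cdot s$, so exactly
$$
h=g(u_0+\tilde b\cdot s),\qquad \dot{\tilde b}=\langle s\,g(u_0+\tilde b\cdot s)\rangle,\qquad \tilde b(0)=0. \tag{5}
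$$
Here $g'(u)=\phi'(z)^2\le p^2$. Both activations satisfy $1-|\phi|\le C\phi'$ and $|\Gamma|\phi'\le C$, so
$$
1-|g(u)|\le C\min\big(\sqrt{g'(u)},\,1/|u|\big). \tag{6}
$$
Define $m(b)$ and $H$ as above with this $g$. We will compare (5) with
$$
\dot b=m(b),\qquad b(\tau_1)=\sigma_1\xi/p. \tag{O}
$$

**Fourier representation.** In both cases let $\psi(\theta)=\frac12\int g'(u)\cos(\theta u)\,du$, so that $\psi(0)=1$.

In (L), $\psi$ is $e^{-\theta^2/4\beta^2}$ or $(\pi\theta/2\beta)/\sinh(\pi\theta/2\beta)$. It is analytic and decays exponentially in a strip around the real axis.

In (O), $\partial_u=\phi'(z)\partial_z$ shows that all derivatives of $g'$ are integrable. So $\psi$ decays faster than every power.

Write $r=|b|$, $a=b/r$ and $\chi_J(\theta)=\prod_{l\notin J}\cos(\theta b_l)$. Add a dummy coordinate $b_0=a_0=0$. Fourier inversion gives $m_i=q_ib_i$ and $H_{ii}=q_0$, where
$$
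q_i=\frac2\pi\int_0^\infty\psi(\theta)\operatorname{sinc}(\theta b_i)\chi_i(\theta)\,d\theta,\qquad \operatorname{sinc}y=\frac{\sin y}{y}.
$$
Both flows have the form $\dot b_i=Q_ib_i$. For $0\le i\le k$, we have $Q_i=q_i^2+m\cdot\nabla q_i$ in (L) and $Q_i=q_i$ in (O).

### C.2 Growth rates of the coordinates

We use the following parameters.

| Flow | $R$ | $\Theta$ | $n_*$ | $\lambda(r)$ |
|---|---|---|---|---|
| (L) | $\sqrt k$ | $\log^2k$ | $\sqrt k$ | $r^2/(6v)$ |
| (O) | $e^{k/\log k}$ | $R$ | $k$ | $\frac13\log r$ |

Let $\delta=(\log k)^{-1/4}$, and let $\eta>0$ be a sufficiently small constant. Define the arithmetic defect $\mathcal D$ by
$$
S(\theta,b)=\sum_j\sin^2(\theta b_j),\qquad \mathcal D(b)=\sup_{0\le\theta\le\Theta}\big[\eta\min(\theta^2r^2,n_*)-S(\theta,b)\big].
$$

**Lemma C.1 (Cubic drift).** Suppose $\mathcal D(b)\le3$, $|a|_\infty\le2\delta$ and $0<r\le2R$. Then $\|H\|_{\rm op}\le C/(1+r)$, and for distinct $i,j\in\{0,\dots,k\}$,
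$$
Q_i-Q_j=\kappa_{ij}(a_i^2-a_j^2),\qquad|\kappa_{ij}|\le Cr\dot r.
$$
Moreover, $\dot r\asymp r/(1+r)^4$ in (L) and $\dot r\asymp r/(1+r)$ in (O). If $r\ge k^{1/8}$, then
$$
q_i\sim\frac{\sqrt{2/\pi}}r,\qquad\kappa_{ij}\sim\frac{d\lambda(r)}{d\tau},\qquad
\dot r\sim\frac{2v}{\pi r^3}\ \text{ in (L)},\qquad \dot r\sim\sqrt{2/\pi}\ \text{ in (O)}.
$$

*Proof.* For $|J|\le3$ and $\theta\le\Theta$, the bound $|\cos y|\le e^{-\sin^2y/2}$ gives $|\chi_J|\le C(e^{-\eta\theta^2r^2/2}+e^{-\eta n_*/2})$. For fixed $n$, the second term and the range $\theta>\Theta$ contribute $o(R^{-n-1})$ to the integral in
$$
\int_0^\infty\theta^n|\psi\chi_J|\,d\theta\le C_n(1+r)^{-n-1}. \tag{7}
$$
Also $\chi_J(t/r)\to e^{-t^2/2}$ locally uniformly, since $|a|_\infty\to0$. We can therefore evaluate such integrals by dominated convergence. We use the variable $\theta$ along sequences with bounded $r$, and $t=\theta r$ along sequences with $r\to\infty$.

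With $Z$ standard normal, this gives $q_i\sim\mathbb Eg'(rZ)\asymp(1+r)^{-1}$, and the stated asymptotic for $q_i$. For $i\ne j$,
$$
H_{ij}=-\frac2\pi\int_0^\infty\psi\sin(\theta b_i)\sin(\theta b_j)\chi_{ij}\,d\theta=O\big(|b_ib_j|(1+r)^{-3}\big),
$$
which bounds $\|H\|_{\rm op}$.

In (O), the radial estimates follow from $\dot r=r\sum a_i^2q_i$. In (L), $r\dot r=m\cdot Hb$ and $Hb=\langle s\,f(b\cdot s)\rangle$ with $f(u)=u\phi'(u)$. Replacing $g$ by $f$ replaces $\psi$ by $-\theta\psi'(\theta)=v\theta^2+O(\theta^4)$. The same argument gives
$$
(Hb)_i/b_i\sim\mathbb E[Z^2\phi'(rZ)]\asymp(1+r)^{-3},
$$
with asymptotic value $\sqrt{2/\pi}\,v/r^3$. This proves the radial estimates in (L).

Next define
$$
B(X,Y)=\frac{\operatorname{sinc}\sqrt X\,\cos\sqrt Y-\operatorname{sinc}\sqrt Y\,\cos\sqrt X}{X-Y}.
$$
The functions $\operatorname{sinc}\sqrt X$ and $\cos\sqrt X$ have bounded derivatives of each order on $[0,\infty)$. So $B$ and its gradient are bounded, and $B(0,0)=1/3$. We have $q_i-q_j=(b_i^2-b_j^2)U_{ij}$, where
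$$
U_{ij}=\frac2\pi\int_0^\infty\theta^2\psi\,B(\theta^2b_i^2,\theta^2b_j^2)\chi_{ij}\,d\theta .
$$
Thus $U_{ij}=O((1+r)^{-3})$, and $U_{ij}\sim q_0/(3r^2)$ for $r\ge k^{1/8}$. Taking $\kappa_{ij}=r^2U_{ij}$ settles (O).

In (L), differentiation gives the required identity with
$$
\kappa_{ij}/r^2=(q_i+q_j)U_{ij}+2(q_i+b_j^2U_{ij})U_{ij}+\sum_lq_lb_l\partial_lU_{ij}.
$$
The terms $l\in\{i,j\}$ in the sum are $O(\delta^2(1+r)^{-4})$. For the other terms, $b_l\partial_l\chi_{ij}=-\theta b_l\sin(\theta b_l)\chi_{ijl}$. By (7) their sum is $O((1+r)^{-4})$. For $r\ge k^{1/8}$ it is asymptotic to $-3q_0U_{ij}$, because $\mathbb EZ^4=3\,\mathbb EZ^2$. Hence $|\kappa_{ij}|\le Cr^2(1+r)^{-4}$, and for such $r$,
$$
\kappa_{ij}\sim(2+2-3)\,q_0^2/3\sim r\dot r/(3v).\qquad∎
$$

### C.3 Selection of one concept

Relabel and flip the concepts so that $\xi_1=|\xi|_\infty$. Call $\xi$ *typical* if no coordinate vanishes and the following hold.

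1. We have $|\xi|^2\sim k$, $|\xi|_1\sim\sqrt{2/\pi}\,k$, and $\sum_j\xi_j^2\mathbf 1\{\xi_j^2>\sqrt{\log k}\}=o(k)$.
2. The empirical distribution function of the $|\xi_j|$ is uniformly within $k^{-1/4}$ of that of $|Z|$.
3. We have $2\log k-4\log\log k\le\xi_1^2\le6\log k$, and at most $k^{1/5}$ indices have $\xi_j^2>1.7\log k$.
4. We have $\xi_1^2/\xi_j^2\ge1+k^{-3/4}$ for all $j\ne1$.

The failure probability is $O(k^{-2/3})$. For condition 1, apply Chebyshev's inequality with tolerance $k^{9/10}$. Conditions 2 and 3 follow from the Dvoretzky–Kiefer–Wolfowitz inequality and Gaussian and binomial tail bounds. For condition 4, use
$$
\mathbb P\big(y<|Z|<y(1+k^{-3/4})\big)\le C(1+y^2)k^{-3/4}\,\mathbb P(|Z|>y).
$$
Condition on the other coordinates and sum over the possible maximizers. The resulting bound is $O(k^{-3/4}\log k)$.

Let $\tau_*$ be the first time at which $\mathcal D(b)\ge2$, $|a|_\infty\ge\delta$ or $r\ge R$. It is finite by Lemma C.1. Write $b=\rho x$, where $\dot\rho=Q_0\rho$ and initially $x=\xi$.

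**Lemma C.2 (Selection).** For typical $\xi$, up to time $\tau_*$,
$$
|x-\xi|^2=o(k),\qquad x_j\sim\xi_j\ \text{ if }\xi_j^2\le\sqrt{\log k},\qquad x_j^2\le k^{3/4+o(1)}\ \text{ if }j\ne1,
$$
and $r<R$. If $|a(\tau_*)|_\infty=\delta$, then $\lambda(r(\tau_*))\sim k/(2\xi_1^2)$.

*Proof.* Work provisionally while $k/2\le|x|^2\le2k$. With $y_j=x_1^2/x_j^2-1$, Lemma C.1 gives
$$
\frac d{d\tau}x_i^{-2}=-\frac{2\kappa_{i0}}{|x|^2},\qquad \frac d{d\tau}\log y_j=2\kappa_{1j}a_1^2 .
$$
In particular, coordinate 1 remains the largest. While $r\le k^{1/8}$ we have $\int|\kappa_{ij}|\,d\tau\le Ck^{1/4}$. So every $x_i$ and $y_j$ changes by a factor $1+o(1)$ during that period. Afterwards,
$$
x_i^{-2}=(1+o(1))\xi_i^{-2}-(1+o(1))\,\omega,\qquad\omega=\int\frac{2\,d\lambda}{|x|^2}. \tag{8}
$$
Positivity for $i=1$ forces $\omega\le(1+o(1))\xi_1^{-2}$. Hence $x_j\sim\xi_j$ when $\xi_j^2\le\sqrt{\log k}$, and $x_j^2\le10\xi_j^2$ when $\xi_j^2\le1.7\log k$.

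In the same period $x_1^2$ increases, and $d\log y_j\sim d\log x_1^2$. Since $x_1^2\le2k$, condition 4 gives $y_j\ge k^{-3/4-o(1)}x_1^2$. Thus $x_j^2\le k^{3/4+o(1)}$ for $j\ne1$.

The at most $k^{1/5}$ coordinates with $\xi_j^2>1.7\log k$ therefore contribute at most $k^{19/20+o(1)}+2\delta^2k=o(k)$ to $|x|^2$. With condition 1, this gives $|x-\xi|^2=o(k)$ and removes the provisional restriction.

Now (8) yields $\lambda(r)\le(1/4+o(1))k/\log k<\lambda(R)$. If $a_1=\delta$, then $x_1^{-2}=o(\xi_1^{-2})$, and (8) gives the last claim. ∎

We will use two further facts. If $h$ is monotone in each concept, in either direction, then
$$
I\le\sum_i\langle|D_ih|\rangle=|m|_1\le\sqrt k. \tag{9}
$$
Also, the function
$$
\mathcal J(T)=2\Phi(T)-1-2T\Phi'(T)=\int_{-T}^Ty^2\Phi'(y)\,dy
$$
satisfies $\mathcal J(T)\ge c\min(T^3,1)$.

### C.4 Linear inputs

Inequality (9) holds for every neuron. In Steps 1–4, fix a typical $\xi$.

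**Step 1: the defect stays small.** Up to $\tau_*$ we have $\rho\sim r/\sqrt k$, so $\rho\le2$. For $0<\theta\le\Theta$, put $u=\min(1,1/(\theta\rho))$. By condition 2, at least $cuk$ coordinates have $|\xi_j|\in[u/2,u]$. For these coordinates $b_j\sim\rho\xi_j$, so
$$
S(\theta,b)\ge cuk\min(\theta^2\rho^2,1)\ge c\min(\theta^2r^2,\sqrt k). \tag{10}
$$
For small $\eta$ the defect is zero, so the flow stops at $a_1=\delta$. It takes time $O(k)$ to reach $r=k^{1/8}$. Lemmas C.1 and C.2 then give
$$
r\sim(8v\tau/\pi)^{1/4}\quad(k^{3/2}\le\tau\le\tau_*),\qquad\tau_*\sim\frac{9\pi vk^2}{8\xi_1^4}. \tag{11}
$$

**Step 2: influence before selection.** For the times in (11), Lemma C.1 gives $|m|^2\sim2/\pi$. Furthermore,
$$
\|D_ih\|^2=b_i^2\langle F_{b_i}(b\cdot s-b_is_i)\rangle,\qquad F_y(u)=\Big(\tfrac12\int_{-1}^1\phi'(u+ty)\,dt\Big)^2 .
$$
The Fourier transform of $F_y$ is bounded by $C|\psi|*|\psi|$, and tends to $A$ as $(\theta,y)\to(0,0)$. By the argument of Lemma C.1, the average above is always $O(1/r)$. It is asymptotic to $A/(\sqrt{2\pi}\,r)$ when $b_i=o(1)$.

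Since $r^2=O(k/\log k)$, we have $b_i=o(1)$ whenever $\xi_i^2\le\sqrt{\log k}$. These coordinates carry a fraction $1-o(1)$ of $r^2$. Hence
$$
I\sim Ar/\sqrt{2\pi}. \tag{12}
$$

**Step 3: specialization is fast.** Write $b=(b_1,w)$, $\ell=|w|$ and $T=b_1/\ell$. At $\tau_*$ we have $T\sim\delta$. We follow the flow while $\delta/2\le T\le\sqrt{1.5\log k}$ and
$$
k^{2/5}\le\ell\le\sqrt k,\qquad|w|_\infty\le k^{-1/10}\ell,\qquad S(\theta,w)\ge c\min(\theta^2\ell^2,\sqrt k)\quad(\theta\le\Theta). \tag{13}
$$
These conditions hold with room to spare at $\tau_*$.

For $J\subset\{2,\dots,k\}$ with $|J|\le2$, let
$$
f_J(y)=\Big\langle\phi'\Big(y+\sum_{j\notin J}w_js_j\Big)\Big\rangle=\frac1\pi\int_{\mathbb R}\psi(\theta)e^{\mathrm i\theta y}\prod_{j\notin J}\cos(\theta w_j)\,d\theta.
$$
For $Y=y/\ell$ with $|Y|\le\log k$, shift the contour to $\theta=(t+\mathrm iY)/\ell$. On $|t|\le\log k$, expanding $\log\cos$ shows that the integrand is $e^{-(t^2+Y^2)/2}(1+O(k^{-1/6}))$.

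For the remaining range, use $|\cos(u+\mathrm iu')|^2\le\exp(u'^2-\frac12\sin^2u)$ for $|u'|\le1/2$. Together with (13) and the decay of $\psi$, this bounds its contribution by $k^{-\omega(1)}e^{-Y^2/2}$. Inserting the factor $(\mathrm i\theta)^n$ gives
$$
f_J^{(n)}(y)=2\ell^{-n-1}\big[\Phi^{(n+1)}(Y)+O(k^{-1/7}\Phi'(Y))\big],\qquad n=0,1,2.
$$

Now $H_{ii}=f_\varnothing(b_1)$ and $m_1=\int_0^{b_1}f_\varnothing$. For distinct $j,l\ge2$, the mean value theorem gives
$$
m_j=w_jf_j(y),\qquad H_{1j}=w_jf_j'(y'),\qquad H_{jl}=w_jw_lf_{jl}''(y''),
$$
at points within $2|w|_\infty$ of $b_1$. Substituting in $\dot b=Hm$ yields
$$
\dot b_1=\frac{2\Phi'(T)}{\ell}\big[\mathcal J(T)+O(k^{-1/20})\big],\qquad
\frac{\dot w_j}{w_j}=-\frac{2\Phi'(T)}{\ell^2}\big[T\mathcal J(T)+O(k^{-1/20})\big].
$$
So $T$ increases, and $d\log|w_j|/dT=-(1+O(k^{-1/30}))\,T/(1+T^2)$. Therefore $w_j\sim w_j(\tau_*)/\sqrt{1+T^2}$ for every $j$. This preserves (13), the last condition by the count used for (10).

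Since $\dot T\ge c\delta^3k^{-7/4}$, the value $T=\sqrt{1.5\log k}$ is reached within a further time $k^{7/4+o(1)}=o(\tau_c)$. At that time, Hoeffding's inequality gives
$$
1-m_1\le2\,\mathbb P(w\cdot s>b_1-\log^2k)+1-\phi(\log^2k)\le Ck^{-3/4}.
$$

**Step 4: specialization is permanent.** Put $d=1-m_1=\|h-s_1\|_1$ and $m'=(m_2,\dots,m_k)$. Hölder's and Khintchine's inequalities give $|m'|\le C\|h-s_1\|_{10/9}\le Cd^{9/10}$. So $d\le1-|m|^2\le2d$ whenever $d$ is below a small constant.

By (3) and continuity, $d\le Ck^{-3/4}$ at all later times. Hence $\|h-s_1\|^2=O(k^{-3/4})$, and (9) gives $I\le1+\sqrt k\,|m'|\le1+O(k^{-1/6})$.

**Step 5: averaging.** By (11) and condition 3, all typical neurons have specialized by time $(1+\varepsilon)\tau_c$. The others contribute $O(k^{-2/3}\sqrt k)$ to $\mathbb EI$. This proves the second range of Theorem 3(a).

In the first range, let $\bar r=(8v\tau/\pi)^{1/4}$. If $\bar r\le\sqrt k/\log k$, no typical neuron has stopped. Otherwise, a typical neuron can have stopped only if $\xi_1^2\ge(2+\varepsilon/2)\log k$, which has probability $O(k^{-\varepsilon/4})$. In either case, stopped and atypical neurons contribute $o(\bar r)$ to $\mathbb EI$, by (9). Equations (2) and (12) give $\alpha\sim\sqrt{8/\pi}/(A\bar r)$, as claimed. ∎

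### C.5 Orthogonal inputs

**Step 1: large defect is rare for Gaussian vectors.** There is $c_1>0$ such that, for every $t>0$,
$$
\mathbb P\big(\sin^2(tZ)\ge c_1\min(t^2,1)\big)\ge3/4 .
$$
Indeed, the complement lies in intervals of length $O(\sqrt{c_1}\min(1,1/t))$ with spacing $\pi/t$. These have Gaussian measure $O(\sqrt{c_1})$.

Let $b$ have independent $\mathcal N(0,\hat\rho^2)$ entries, and restrict to $|b|\le R$ and $|b|^2\le2k\hat\rho^2$. For fixed $\theta$, at least half the coordinates satisfy the bound above, except with probability $e^{-k/8}$. In that case $S(\theta,b)\ge\eta\min(\theta^2r^2,k)$, provided $\eta\le c_1/4$.

The expression defining $\mathcal D$ is $3\sqrt kR$-Lipschitz in $\theta$. A net of $e^{o(k)}$ frequencies therefore gives, uniformly in $\hat\rho$,
$$
\mathbb P\big(\mathcal D(b)>1,\ |b|\le R,\ |b|^2\le2k\hat\rho^2\big)\le e^{-k/8+o(k)}. \tag{14}
$$

**Step 2: large defect is rare along the flow.** The divergence of (O) is $\operatorname{Tr}H=kq_0$. By Liouville's formula, the diffeomorphism $\xi\mapsto b(\tau)$, before relabeling, has Jacobian exactly $\rho^k$. The density of $b(\tau)$ is thus $(2\pi\rho^2)^{-k/2}e^{-|\xi|^2/2}$.

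Suppose $\xi$ is typical and $\tau\le\tau_*$. Lemma C.2 gives $|b|^2/\rho^2=|\xi|^2+o(k)$. Round $\rho$ to a point $\hat\rho$ of the grid $e^{\mathbb Z/k}$, for which there are $O(k^2)$ possibilities. The density is then at most $e^{o(k)}$ times the $\mathcal N(0,\hat\rho^2\mathrm{Id})$ density. By (14), for each fixed $\tau$,
$$
\mathbb P\big(\xi\text{ typical},\ \tau\le\tau_*,\ \mathcal D(b(\tau))>1\big)\le e^{-k/8+o(k)}.
$$

We have $\tau_*\le CR$ and $|\dot b|\le1$, and $\mathcal D$ is $3\sqrt k\Theta$-Lipschitz in $b$. Take a union bound over a time grid starting at $\tau_1$, with spacing $1/(4\sqrt k\Theta)$. It has $e^{o(k)}$ points. So, outside an event of probability $e^{-k/9}$, a typical trajectory stops at $a_1=\delta$. Lemmas C.1 and C.2 give
$$
r\asymp\tau\quad(k^2\le\tau\le\tau_*),\qquad\log\tau_*\sim\frac{3k}{2\xi_1^2}. \tag{15}
$$

**Step 3: comparison with the network.** On the event underlying (4), we have $\|u_0\|_\infty\le Ck\sigma_1^4$ and $|\tilde b(\tau_1)|\le\int_0^{\tau_1}|m|\,d\tau\le Ck^2\sigma_1$. Since $z=pu+O(|u|^3)$, equation (4) gives
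$$
|\tilde b(\tau_1)-b(\tau_1)|\le Ck^3\sigma_1^2 .
$$
With probability $1-O(k^{-2})$ we also have $\min_j|\xi_j|\ge k^{-3}$, and then $|\tilde b_j(\tau_1)|>\|u_0\|_\infty$ for all $j$. In this situation $D_jh$ has the sign of $\tilde b_j$, so $|\tilde b_j|$ increases. Hence (9) holds at all later times.

Call a neuron *good* if, in addition, $\xi$ is typical and the conclusion of Step 2 holds. For a good neuron, put $\Delta=|\tilde b-b|$. The vector fields in (5) and (O) differ by at most $Ck\sigma_1^4$.

Since $g(u)=p^2u+O(|u|^3)$, we have $\dot r/r\ge p^2-Cr^2$. Together with Lemma C.1, this shows that $r$ reaches $1$ within time $p^{-2}\log(1/\sigma_1)+C$. As $\|H\|_{\rm op}\le p^2$ everywhere, errors grow by at most a factor $C/\sigma_1$ during that period.

Afterwards, while $\Delta\le\sqrt{\sigma_1}$, Lemma C.1 applies on the segment from $b$ to $\tilde b$. Errors grow by at most a further factor $\exp(C\int d\tau/r)\le R^C$. Gronwall's inequality therefore gives
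$$
\Delta\le\sigma_1e^{o(k)}\quad\text{up to time }\tau_*. \tag{16}
$$

**Step 4: the plateau.** For a good neuron and $k^2\le\tau\le\tau_*$, equation (16) and the two lemmas give
$$
|m|^2\sim2/\pi,\qquad|m|_1\sim\sqrt{2/\pi}\,|x|_1/|x|\sim(2/\pi)\sqrt k .
$$
For $y,y'\in[-1,1]$ and $d=|y-y'|/2$, we have $d(1-d)\le1-(|y|+|y'|)/2$. Applying this on every edge of the cube, and then using (6), gives
$$
0\le|m|_1-I\le k\langle1-|h|\rangle\le Ck\sqrt{q_0}+o(1)\le C.
$$
For $\tau\le\tau_c^{1-\varepsilon}$, equation (15) shows that a neuron is good and unstopped with probability $1-o(1)$. The remaining neurons have $I\le\sqrt k$, apart from an event of probability $O(k^{-2})$ on which $I\le k$. So $\mathbb EI\sim(2/\pi)\sqrt k$ and $\alpha\sim k^{-1/2}$.

**Step 5: specialization.** For a good neuron after $\tau_*$, write
$$
\tilde b=(b_1,w),\quad\ell=|w|,\quad T=b_1/\ell,\quad X=w\cdot s/\ell,\quad\zeta=|w|_\infty/\ell .
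$$
Initially $T\sim\delta$, $\zeta\le k^{-1/9}$ and $\ell\ge e^{\sqrt k}$. By Step 3, $\ell$ is nondecreasing. Introduce the clock $d\nu=d\tau/\ell$. Then, almost everywhere,
$$
\frac{dT}{d\nu}=m_1-T\langle Xh\rangle,\qquad\frac{d\log\ell}{d\nu}\le1,\qquad\frac{d\zeta}{d\nu}\le\max_{j\ge2}|m_j| .
$$

Suppose first that $T\le10$. Berry–Esseen and (6) give $\|h-\operatorname{sign}(Ts_1+X)\|_1\le C\zeta$, where we used $\zeta\ge k^{-1/2}$. For $j\ge2$, flipping $s_j$ changes this sign only if $|Ts_1+X|\le2\zeta$. Hence
$$
|m_j|\le C\zeta,\qquad m_1=2\Phi(T)-1+O(\zeta),\qquad\langle Xh\rangle=2\Phi'(T)+O(\sqrt\zeta).
$$
For the last estimate, replace $h$ by the sign function using Cauchy–Schwarz. Then integrate the difference between the tails of $X$ and $Z$, which is at most $C\min(\zeta,y^{-2})$ at level $y$.

Thus $\zeta\le k^{-1/9}e^{C\nu}$ and $dT/d\nu=\mathcal J(T)+O(\sqrt\zeta)$. For $\nu=O(\sqrt{\log k})$ the error is $o(\delta^3)$. So $T$ reaches $10$ by $\nu=C\delta^{-2}=C\sqrt{\log k}$.

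For $T\ge10$, split according to whether $|X|\le T/2$. Hoeffding's inequality and (6) give
$$
\|h-s_1\|\le3e^{-T^2/16}+C/b_1,\qquad\frac{dT}{d\nu}\ge1-(1+T)\|h-s_1\|\ge\tfrac12 .
$$
Hence $T\ge\log k$ for all $\nu\ge3\log k$. This corresponds to a time at most $k^4\tau_*$. From then on $\|h-s_1\|^2\le k^{-3}$, so $|m|^2=1-O(1/k)$ and $I\le1+k^{-2}$.

By (15) and condition 3, every good neuron has $k^4\tau_*\le\tau_c^{1+\varepsilon}$. The other neurons have probability $O(k^{-2/3})$ and contribute $O(k^{-2/3}\sqrt k+k^{-1})$ to $\mathbb EI$. Equation (2) gives $\alpha=1-O(k^{-1/6})$ for all $\tau\ge\tau_c^{1+\varepsilon}$. ∎
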